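# Universally Consistent Federated Random Forests from Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated random forests are usually judged by how closely they imitate a forest trained on pooled data. That benchmark has a known weakness: greedy splitting misses interactions that have no marginal effect. We show that client heterogeneity can remove this weakness if splits are scored by averaging local impurity gains, a rule known as AvgImp and so far justified only for homogeneous clients. We characterize the covariate shifts under which AvgImp forests are consistent for every covariate law and every bounded regression function. Shifts driven by one latent scalar can suffice. Under small random tilts, we prove an oracle inequality that allows arbitrary feature dependence and client-specific regression functions. For sparse Lipschitz targets in dimension $d$, it gives any fixed accuracy from $O(\log d)$ clients of bounded size. For independent binary features with random prevalences, two records per client are enough, even when the pooled law is exactly uniform. Lower bounds separate AvgImp from exact centralized splitting and from ensembles of local trees.

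## 1 Introduction

Random forests (Breiman, 2001) average trees that are grown greedily: each node takes the single-feature split that most reduces an impurity criterion. This makes training fast, but it limits what can be learned. If $Y=X_1X_2$ and $X$ is uniform on $\{-1,1\}^d$, no split at the root reduces the population impurity, and the required sample size is exponential in $d$ (Tan et al., 2024). Consistency theorems for greedy forests therefore typically restrict the regression function.

For records divided among clients, Khellaf et al. (2026) give two ways of scoring a split. Their *exact* rule sums sufficient statistics and recovers the centralized gain. Their *AvgImp* rule averages the gains computed within each client. They show that the two nearly agree for homogeneous clients, and recommend the exact rule otherwise. They also note that federated forests lack the statistical theory available for centralized ones.

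We develop such a theory, and find that the disagreement between the rules can be a large advantage for AvgImp. In the example above, suppose the features are independent within each client, with means $\mu_1,\dots,\mu_d$ drawn independently and symmetrically about zero. The pooled law is still uniform. Within a client, however, $X_1$ has marginal effect $\mu_2$ and gain $(1-\mu_1^2)\mu_2^2$. Pooling averages the effects, which cancel. AvgImp averages their weighted squares, which do not.

The question is whether this advantage persists for arbitrary targets and dependent features, throughout a data-dependent tree, and when clients are too small to identify relevant features themselves.

**Related work.** Greedy trees and forests are consistent for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under a sufficient impurity decrease condition (Chi et al., 2022). Biau et al. (2008) and Tan et al. (2024) give negative results. From Klusowski and Tian we take the strategy of bounding excess risk by the best available gain through a comparison function. Their comparison functions are additive, whereas ours contain interactions of any order.

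Biased distributions are known to expose interactions. This idea underlies skewing (Page and Ray, 2003) and learning under smoothed product distributions (Kalai and Teng, 2008). Brutzkus et al. (2020) show that greedy trees learn functions of few Boolean variables in the smoothed setting, and Blanc et al. (2021) establish limits to that guarantee. Chandrasekaran and Klivans (2025) treat smoothed Markov random fields with a dedicated algorithm. Arpe and Mossel (2008) learn from several biased product distributions, and we use their idea of differentiating the mean outcome with respect to the bias. These guarantees concern Boolean features and draw many samples from each distribution.

Our two-record result has two further antecedents. Bshouty et al. (2005) learn from correlated pairs of uniform examples. Blanc et al. (2020) design a splitting criterion based on noisy influence and analyze it through noise stability. We show that AvgImp already computes such a criterion, and we use their potential function.

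**Our contributions.** First, we give **a necessary and sufficient condition on covariate shift for universal consistency** of AvgImp forests (Theorem 4.1). The shifts may be arbitrarily small and may have one degree of freedom (Proposition 3.3).

Next, we prove **an oracle inequality under joint covariate and outcome shift** (Theorem 4.2). The dimension enters only through $(\log d)/K$, where $K$ is the number of clients. The number of records per client need not grow with $d$.

We then show that **two records per client suffice** in a binary model, where the expected AvgImp gain is exactly an increasing affine function of noisy influence (Theorems 3.4 and 4.4).

Finally, we prove **separations from the exact rule and from local ensembles on the same data**, together with a statistical query bound that matches the dependence of AvgImp on the strength of heterogeneity (Section 5). All proofs are in Appendix A.

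## 2 Problem Setting and Background

Records $(X,Y)$ lie in $[0,1]^d\times[0,1]$. We use squared loss, which also covers binary classification with the Gini criterion. Client laws $P_1,\dots,P_K$ are drawn independently from a population $\Pi$. Client $k$ holds $m\ge2$ independent records from $P_k$, and $n=Km$. The pooled law is $\bar P=\mathbb E_\Pi P$.

For a law $P$, write $f_P(x)=\mathbb E_P[Y\mid X=x]$, let $\|\cdot\|_P$ be the $L^2(P)$ norm, and abbreviate the event $X\in A$ by $A$. The letter $C$ denotes absolute constants.

### 2.1 Split Selection from Local Gains

Let $\hat P_k$ be the empirical law of client $k$, or that of a bootstrap resample of size $m$. All results cover both choices. A split $(j,t)$ divides a cell $A$ into $A_L=A\cap\{x_j\le t\}$ and $A_R=A\setminus A_L$. Define

$$w_P(A)=P(A)\operatorname{Var}_P(Y\mid A),\qquad \hat W(A)=\frac1K\sum_{k=1}^K w_{\hat P_k}(A),$$

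$$\hat G(A,j,t)=\hat W(A)-\hat W(A_L)-\hat W(A_R).$$

This is the AvgImp score multiplied by the fraction of the sample in $A$, so it selects the same split. The exact rule instead evaluates $w$ at the pooled empirical law. Replacing $\hat W$ by $W=\mathbb E_\Pi w_P$ defines the population gain $G\ge0$. We put $G^*(A)=\sup_{j,t}G(A,j,t)$.

**Tree growth.** At each of $M$ levels, every cell draws a fresh feature subset that contains each given feature with probability at least $q$. It finds the candidate on these features that maximizes $\hat G$, and splits if this gain is at least a threshold $\gamma\ge0$. Otherwise it passes unchanged to the next level. We write $\mathcal A_\ell$ for the partition after $\ell$ levels. We use neither feature shortlisting nor a minimum leaf size.

Candidates may depend on the data. For every drawn feature $j$ and every $t$, we require some candidate on $j$, or the trivial split, to agree with $(j,t)$ on all but a fraction $\eta$ of the cell's sample. Midpoint candidates give $\eta=0$. For continuous features, a sketch with $B$ quantiles gives $\eta=O(1/B)$ (Khellaf et al., 2026, Corollary 3.2).

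**Prediction.** A *shared* leaf predicts the pooled sample mean in that leaf. A *local* leaf predicts, for client $k$, that client's own sample mean. Empty leaves take any value in $[0,1]$. A forest averages any number of identically distributed trees. The two risks are

$$\mathcal R_{\rm sh}=\mathbb E\|\hat f-f_{\bar P}\|_{\bar P}^2,\qquad \mathcal R_{\rm loc}=\mathbb E\,\frac1K\sum_{k=1}^K\|\hat f_k-f_{P_k}\|_{P_k}^2 .$$

The sample sizes and tuning parameters enter our general bounds through

$$\kappa=\frac1{qM}+\eta+2^M\Big(\gamma+\frac1m+\xi\Big),\qquad \xi=\sqrt{\frac{M\log(2dK)}K}.$$

For fixed $q$, one can arrange $\kappa\to0$ whenever $m\to\infty$ and $K/\log(2d)\to\infty$, however slowly.

### 2.2 Heterogeneity Scenarios

For a continuous function $a$, let $Q^a$ be the law with density proportional to $e^{a(x)}$ with respect to $Q$. For a vector $\theta$, the *tilt* $Q^\theta$ corresponds to $a(x)=\theta\cdot x$. These operations preserve the law of $Y$ given $X$. We consider three separate scenarios.

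**Assumption 2.1** (Covariate shift). A client has law $P=Q^a$, where $Q$ is fixed and $a$ is drawn from a Borel law $\sigma$ on $C([0,1]^d)$.

The law $Q$ need not have a density, and $f_Q$ need only be measurable.

**Assumption 2.2** (General heterogeneity with random tilts). A client has law $P=Q^\theta$. Here $Q$ is a random law with an arbitrary distribution, and $\theta$ is independent of $Q$ and uniform on $[-\tau,\tau]^d$, with $0<\tau\le1$.

Clients may now differ in their supports, their feature dependence and their regression functions.

**Assumption 2.3** (Random prevalences). Features are binary and coded as $\pm1$. Each client draws $\mu_1,\dots,\mu_d$ independently from a common symmetric law on $[-1,1]$ with variance $\rho\in(0,1)$. Given these, its features are independent with means $\mu_j$. The law of $Y$ given $X$ is shared, with regression function $f$.

For example, prevalences drawn from $\mathrm{Beta}(\alpha,\alpha)$ give $\rho=1/(2\alpha+1)$. The pooled covariate law is always uniform.

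## 3 Federated CART with Averaged Gains

### 3.1 Progress of Greedy Growth

The total impurity is bounded, so a deep tree must pass through a level at which little gain is available.

**Lemma 3.1** (A level with small gain). *For every $\Pi$, there is a deterministic level $\ell<M$ such that*

$$\mathbb E\sum_{A\in\mathcal A_\ell}G^*(A)\le C\kappa .$$

For centralized CART, small gain does not imply small error. We next identify shifts under which it does for AvgImp.

### 3.2 Shifts That Reveal the Target

**Definition 3.2.** The shift law $\sigma$ is *revealing* if, under Assumption 2.1, $G^*([0,1]^d)>0$ for every $Q$ whose regression function is not almost surely constant.

This condition concerns only the root and requires no margin.

**Proposition 3.3** (Revealing and non-revealing shifts).

*(a) Let $\alpha_1,\dots,\alpha_d>0$ be linearly independent over $\mathbb Q$, and let $a_0$ be continuous. If the support of $\sigma$ contains*

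$$a_s(x)=a_0(x)+\sum_{j=1}^d s^{\alpha_j}x_j$$

*for all $s$ in a nonempty open subinterval of $(0,\infty)$, then $\sigma$ is revealing.*

*(b) If $d\ge2$ and $\sigma$ has finite support, then $\sigma$ is not revealing.*

Taking $s$ small in (a) shows that random tilts are revealing whenever the support of $\theta$ contains a ball, of any radius. Part (b) includes homogeneous clients, for which AvgImp and CART have the same population gain.

### 3.3 Local Gains from Two Records

When $m$ is small, local gains are heavily biased. Under Assumption 2.3, their expectation can nevertheless be computed exactly.

Write $\chi_S(x)=\prod_{j\in S}x_j$ and expand functions as $h=\sum_S h[S]\chi_S$. Let $f_A$ be the restriction of $f$ to a subcube $A$, viewed as a function of the free features. The *noisy influence* of a free feature $j$ is

$$I_j(A)=\sum_{S\ni j}\rho^{|S|-1}f_A[S]^2 .$$

It is positive exactly when $f_A$ depends on $x_j$. The pooled population gain involves only the term $S=\{j\}$.

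**Theorem 3.4** (AvgImp measures noisy influence). *Under Assumption 2.3, let $A$ fix $\ell$ features. For every $m\ge2$ and every free feature $j$,*

$$\mathbb E\,\hat G(A,j,0)=b(A)+\lambda(A)\,I_j(A),$$

*where $b(A)\ge0$ and $\lambda(A)\ge(1-\rho)4^{-\ell}/8$ do not depend on $j$.*

## 4 Federated Forests

**Universal consistency.** The qualitative condition at the root determines the behavior of the whole forest.

**Theorem 4.1** (Characterization of universal consistency). *Fix $d$ and $\sigma$. Under Assumption 2.1, the following are equivalent.*

1. *The shift law $\sigma$ is revealing.*
2. *For every law $Q$, and every sequence of sample sizes and parameters with $\kappa\to0$, the AvgImp forest satisfies $\mathcal R_{\rm sh}\to0$.*

The forward implication needs no smoothness, additivity, sample splitting or forced random splits. It holds for a single tree with $q=1$ and $\gamma=0$. The converse uses a positive stopping threshold and makes no claim about fully grown trees.

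**High dimension and outcome shift.** Under random tilts we obtain a quantitative bound, against polynomials whose coefficients may vary between clients.

**Theorem 4.2** (Oracle inequality). *Under Assumption 2.2, let $D\ge1$ and*

$$g_P(x)=\sum_{|\beta|\le D}c_\beta(P)x^\beta,\qquad \|g\|=\sum_{\beta\ne0}\sup_P|c_\beta(P)| .$$

*If $\kappa\le1$, then*

$$\mathcal R_{\rm loc}\le \mathcal E(g):=\mathbb E_\Pi\|f_P-g_P\|_P^2+C(1+\|g\|)\Big(\frac{6D}\tau\Big)^D\kappa^{1/(2D)} .$$

*For features in $\{0,1\}$, the exponent $1/(2D)$ improves to $1/2$.*

*Suppose also that all clients share a regression function that depends only on a set $R$ of features. Assume that under every client law, the conditional law of $X_R$ given the other features has density in $[1/\Lambda,\Lambda]$ with respect to one fixed measure. Then $\mathcal R_{\rm sh}\le\Lambda^2\mathcal E(g)$.*

On $\{0,1\}^d$, a tree of depth $D$ with values in $[0,1]$ is a polynomial with $\|g\|\le3^D$. Greedy growth thus competes with the *optimal* tree of depth $D$, whatever the dependence among features. The overlap condition for shared leaves excludes the nearly disjoint supports on which Khellaf et al. observe AvgImp to fail.

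**Corollary 4.3** (Clients of bounded size). *Under Assumption 2.2, suppose every $f_P$ is an $L$-Lipschitz function, for the $\ell_1$ distance, of the same $r$ unknown features. For every $\varepsilon>0$ there are $M,m_0,C_0$ and $\eta>0$, depending only on $(r,L,\tau,q,\varepsilon)$, such that the forest with $\gamma=0$ has $\mathcal R_{\rm loc}\le\varepsilon$ whenever*

$$m\ge m_0\qquad\text{and}\qquad K\ge C_0\log(2d).$$

**Two records per client.** In the binary model, the local sample size need not grow with the accuracy either. Put

$$\|g\|_\rho=\sum_{S\ne\emptyset}\rho^{-(|S|-1)/2}\,|g[S]|,\qquad \kappa'=\frac1{1-\rho}\Big(\frac1{qM}+4^M\sqrt{\frac{M\log(2d)}K}\Big).$$

**Theorem 4.4** (Two records suffice). *Under Assumption 2.3, let $m\ge2$ and $\eta=\gamma=0$.*

*(a) For every $g$,*

$$\mathcal R_{\rm sh}\le\|f-g\|_{\bar P}^2+C\|g\|_\rho\sqrt{\kappa'}+C\kappa' .$$

*(b) If $f$ depends on at most $r$ features, $q=1$ and $M=r$, then*

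$$\mathcal R_{\rm sh}\le\frac{C\,8^r}{(1-\rho)\rho^{r-1}}\sqrt{\frac{\log(2d)}K}.$$

## 5 Comparison with Centralized and Local Training

**Baselines on the same data.** We first give a target on which pooling and local ensembling both fail.

**Theorem 5.1** (Separation). *Under Assumption 2.3, let $2\le r\le d/2$ and $1\le M_0\le d/2$. Draw $R$ uniformly among the $r$-subsets of $\{M_0+1,\dots,d\}$, and let*

$$Y=f(X)=\frac12+\frac14\chi_R(X)+\frac1{4M_0}\sum_{j\le M_0}X_j .$$

*Take $q=1$ and $\eta=\gamma=0$.*

*(a) For every $\varepsilon>0$ there are $M$ and $C_0$, depending only on $(r,\rho,\varepsilon)$, such that AvgImp has $\mathcal R_{\rm sh}\le\varepsilon$ for all $m\ge2$ and $K\ge C_0\log(2d)$.*

*(b) If $K\ge C2^{M_0}M_0^2(M_0+\log d)$, then the forest grown with the exact rule has $\mathcal R_{\rm sh}\ge1/16-1/d$ at every depth $M\le M_0$.*

*(c) Any average of trees, each trained on one prescribed client and having at most $m$ leaves, has $\mathcal R_{\rm sh}\ge1/16-m2^m/d$.*

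For $m=2$ and $K\le2^{d/2}$, part (b) covers depths up to $\log_2n-O(\log\log(dn))$. Tan et al. (2024) treat unrestricted depth for independent uniform samples.

**Dependence on heterogeneity.** We now consider arbitrary protocols that see only averages over clients. A *statistical query* of tolerance $\delta$ (Kearns, 1998) submits a $[-1,1]$-valued function of a client's dataset and receives its expectation up to an adversarial error $\delta$.

**Theorem 5.2** (Statistical query bound). *Under Assumption 2.3, let $m=2$ and $Y=(1+\chi_R(X))/2$, where $|R|=r\ge2$ and $d\ge2r^2$. Let $s\in\{1,\dots,r\}$ and $\delta\ge\sqrt2\,\rho^{r-s+1}$. An algorithm that identifies every $R$ with probability at least $1/2$ needs at least*

$$\frac{\delta^2}{12}\Big(\Big(\frac d{2r}\Big)^s-2\Big)$$

*queries of tolerance $\delta$. If each query involves only one record, as pooled statistics do, the bound holds with $s=r$ for every $\delta>0$.*

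By Theorem 3.4, AvgImp identifies $R$ with $O(2^rd)$ queries of tolerance of order $(1-\rho)4^{-r}\rho^{r-1}$. The case $s=2$ shows that no algorithm with $o(d^2)$ queries can improve the exponent $r-1$.

## 6 Conclusion

Reproducing centralized CART also reproduces its failures. Knowing which records share a client provides information that pooled gains discard, and AvgImp uses it with one number per client and candidate. Under revealing shifts, this is enough for universal consistency.

The results concern many clients. The general rates are logarithmic, and the constants in Corollary 4.3 are large. Two questions remain open here: whether polynomial rates hold under general dependence, and whether a modified gain extends the two-record guarantee to continuous features.

## References

- J. Arpe and E. Mossel (2008). Multiple random oracles are better than one. arXiv:0804.3817.
- G. Biau, L. Devroye and G. Lugosi (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
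- G. Blanc, N. Gupta, J. Lange and L.-Y. Tan (2020). Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*.
- G. Blanc, J. Lange, M. Qiao and L.-Y. Tan (2021). Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819.
- L. Breiman (2001). Random forests. *Machine Learning* 45.
- A. Brutzkus, A. Daniely and E. Malach (2020). ID3 learns juntas for smoothed product distributions. *COLT*.
- N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio (2005). Learning DNF from random walks. *JCSS* 71.
- G. Chandrasekaran and A. Klivans (2025). Learning juntas under Markov random fields. arXiv:2506.00764.
- C.-M. Chi, P. Vossler, Y. Fan and J. Lv (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *JACM* 64.
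- A. T. Kalai and S.-H. Teng (2008). Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.
- R. Khellaf, E. Scornet, A. Bellet and J. Josse (2026). Principled federated random forests for heterogeneous data. arXiv:2602.03258.
- J. Klusowski and P. Tian (2024). Large scale prediction with decision trees. *JASA* 119.
- D. Page and S. Ray (2003). Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*.
- E. Scornet, G. Biau and J.-P. Vert (2015). Consistency of random forests. *Annals of Statistics* 43.
- Y. S. Tan, J. Klusowski and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

## Appendix A Proofs

### A.1 Gains, partitions and risk

For a partition $\mathcal A$, define

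$$v_P(A)=P(A)\operatorname{Var}_P(f_P\mid A),\qquad V_P(\mathcal A)=\sum_{A\in\mathcal A}v_P(A),\qquad \mathcal G(\mathcal A)=\sum_{A\in\mathcal A}G^*(A),$$

and $V_\Pi=\mathbb E_\Pi V_P$. The expectation $\mathbb E_\Pi$ is over a fresh client, with the partition held fixed. Cells of mass zero contribute zero. Refining $\mathcal A$ cannot increase $V_P$.

We use two elementary inequalities. First, with $p=P(A_R\mid A)$,

$$w_P(A)-w_P(A_L)-w_P(A_R)=P(A)\,\frac{\operatorname{Cov}_P(Y,\mathbf 1\{X_j>t\}\mid A)^2}{p(1-p)},$$

read as zero if $p\in\{0,1\}$. A continuous distribution function $\phi$ satisfies $\phi(x)=\int\mathbf 1\{x>t\}\,d\phi(t)$. Jensen's inequality therefore gives

$$\mathbb E_\Pi\big[P(A)\operatorname{Cov}_P(Y,\phi(X_j)\mid A)^2\big]\le G^*(A)/4. \tag{1}$$

This includes $\phi(x)=x$ on $[0,1]$.

Second, $\operatorname{Var}(f)\le\operatorname{Var}(f-g)+2\operatorname{Cov}(f,g)$. Applying this in each cell gives, for every bounded $g$,

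$$V_P(\mathcal A)\le\|f_P-g\|_P^2+2\sum_{A\in\mathcal A}P(A)\,\big|\operatorname{Cov}_P(Y,g(X)\mid A)\big|. \tag{2}$$

Let $\mathcal B_M$ be the family of intersections of at most $M$ sets of the form $\{x_j\le t\}$ or $\{x_j>t\}$.

**Lemma A.1** (Uniform deviations). *Let $\psi_k(A)=\psi(P_k,\hat P_k,A)\in[0,1]$ satisfy $|\psi_k(A)-\psi_k(A')|\le(P_k+\hat P_k)(A\setminus A')$ whenever $A'\subseteq A$. Then*

$$\mathbb E\sup_{A\in\mathcal B_M}\Big|\frac1K\sum_k\psi_k(A)-\mathbb E\psi_1(A)\Big|\le C\xi .$$

*For binary features, $\xi$ can be replaced by $\xi'=\sqrt{M\log(2d)/K}$.*

*Proof.* We may assume $M\le K$. For each feature, the quantiles of $\bar P$ give $O(K)$ nested pairs of half-lines such that every half-line lies between the members of a pair, and these members differ in mass by at most $1/K$. We allow open, closed, empty and full half-lines to accommodate atoms.

Taking intersections gives at most $(CdK)^M$ pairs $A^-\subseteq A^+$ that bracket $\mathcal B_M$, with $\bar P(A^+\setminus A^-)\le M/K$. The deviation at $A$ is at most the deviation at $A^-$ plus

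$$\frac1K\sum_k(P_k+\hat P_k)(A^+\setminus A^-)+\frac{2M}K .$$

The average here has mean at most $2M/K$. Hoeffding's maximal inequality over the brackets proves the claim. For binary features, apply that inequality directly to the at most $(2d+1)^M$ subcubes. ∎

The lemma applies to each of

$$w_{\hat P_k}(A),\quad v_{P_k}(A),\quad \hat P_k(A),\quad \hat P_k(Y\mathbf 1_A),\quad |(\hat P_k-P_k)(A)|,\quad |(\hat P_k-P_k)(Y\mathbf 1_A)| ,$$

where $P(h)=\int h\,dP$. For the first, use $w_P(A)=\min_{c\in[0,1]}\int_A(y-c)^2dP$. The second is analogous.

**Lemma A.2** (From partitions to risk).

$$\mathcal R_{\rm sh}\le\mathbb E V_{\bar P}(\mathcal A_M)+C2^M\xi,\qquad \mathcal R_{\rm loc}\le\mathbb E V_\Pi(\mathcal A_M)+C2^M\xi+C\sqrt{2^M/m}.$$

*For binary features, $\xi$ can be replaced by $\xi'$.*

*Proof.* By convexity it suffices to treat one tree. Let $c,c'\in[0,1]$ be the means of $Y$ on $A$ under laws $P,P'$, chosen arbitrarily when undefined. Then

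$$P(A)(c'-c)=c'(P-P')(A)+(P'-P)(Y\mathbf 1_A).$$

Since $(c'-c)^2\le|c'-c|$,

$$\int_A(f_P-c')^2dP\le v_P(A)+|(P'-P)(A)|+|(P'-P)(Y\mathbf 1_A)| .$$

For shared leaves, take $P=\bar P$ and $P'=K^{-1}\sum_k\hat P_k$. Apply Lemma A.1 and sum over at most $2^M$ leaves.

For local leaves, take $(P,P')=(P_k,\hat P_k)$, average over $k$, and apply Lemma A.1 to all three terms. For fixed $A$, each of the last two has second moment at most $2\bar P(A)/m$, with or without the bootstrap. Finally, $\sum_A\sqrt{\bar P(A)}\le2^{M/2}$. ∎

*Proof of Lemma 3.1.* Let $\hat P$ be the empirical law of $m$ draws from $P$, of which $N$ fall in $A$. Then

$$\mathbb E w_{\hat P}(A)=\operatorname{Var}_P(Y\mid A)\,\frac{\mathbb E(N-1)_+}m,$$

which is within $1/(4m)$ of $w_P(A)$. For the bootstrap, apply this twice. By Lemma A.1, $\zeta=\sup_{\mathcal B_M}|\hat W-W|$ satisfies

$$\mathbb E\zeta\le C\xi+\frac1{2m}. \tag{3}$$

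Condition on the data, the resamples and the tree up to level $\ell$. Consider a cell $A$ with $n_A$ sample points. With probability at least $q$, it draws a feature that maximizes $\sup_tG(A,j,t)$. Moving one sample point between children changes $\hat G$ by at most $1/n$, and $|\hat G-G|\le3\zeta$. On this event, the population gain realized at $A$ is therefore at least

$$G^*(A)-6\zeta-\gamma-\eta\,n_A/n,$$

where no split counts as gain zero. In every case the realized gain is nonnegative.

The realized gains telescope to at most $W([0,1]^d)\le1/4$. Hence

$$q\sum_{\ell<M}\Big(\mathbb E\,\mathcal G(\mathcal A_\ell)-2^M(6\,\mathbb E\zeta+\gamma)-\eta\Big)\le\frac14 .$$

Take the smallest summand and use (3). ∎

### A.2 Universal consistency

*Proof of Proposition 3.3.* (a) Suppose $G^*([0,1]^d)=0$ for some $Q$. By (1), $\operatorname{Cov}_{Q^a}(Y,X_j)=0$ for every $j$ and $\sigma$-almost every $a$. By continuity, this holds on the whole support of $\sigma$.

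On the given interval, $F(s)=\mathbb E_{Q^{a_s}}Y$ thus satisfies

$$F'(s)=\sum_j\alpha_js^{\alpha_j-1}\operatorname{Cov}_{Q^{a_s}}(Y,X_j)=0,$$

so it equals a constant $c$ there. Consider

$$\int(y-c)e^{a_s}dQ=\sum_{\beta\in\mathbb N^d}\frac{h_\beta}{\beta!}\,s^{\alpha\cdot\beta},\qquad h_\beta=\int x^\beta(f_Q-c)e^{a_0}dQ .$$

This function of $s$ is real analytic on $(0,\infty)$ and vanishes on an interval, so it vanishes identically.

The $h_\beta$ are bounded. The exponents $\alpha\cdot\beta$ are distinct, and only finitely many lie below any given number. If some $h_\beta$ were nonzero, dividing by the lowest power present and letting $s\to0$ would give a contradiction. Thus every moment of $(f_Q-c)e^{a_0}dQ$ vanishes. Polynomials are dense in $C([0,1]^d)$, so $f_Q=c$ almost surely.

(b) Let the support be $\{a_1,\dots,a_J\}$. Take an $N\times N$ grid in the first two coordinates, with $N>2J$ and all other coordinates zero. For a signed measure $\omega$ on the grid, require every row and column sum of every $e^{a_i}\omega$ to vanish. These are $2NJ<N^2$ linear conditions, so there is a nonzero solution, and it takes both signs.

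Let $X$ have law proportional to $|\omega|$, and put $Y=\mathbf 1\{\omega(X)>0\}$. The regression function is nonconstant. Yet every client has $\mathbb E[Y\mid X_j]=1/2$ for all $j$, so all root gains vanish. ∎

*Proof of Theorem 4.1.* Suppose $\sigma$ is revealing. Fix $Q$ and $\varepsilon>0$. Choose a continuous $g:[0,1]^d\to[0,1]$ with $\|f_Q-g\|_Q^2\le\varepsilon$.

**Step 1: A bound uniform over all laws.** For any law $\nu$ on $[0,1]^{d+1}$, define

$$\Phi(\nu)=\sup_{j,\phi}\ \mathbb E_{a\sim\sigma}\Big[e^{-2\|a\|_\infty}\operatorname{Cov}_{\nu^a}(Y,\phi(X_j))^2\Big],$$

where $\phi$ ranges over continuous distribution functions. Each expectation is weakly continuous in $\nu$ by dominated convergence. Hence $\Phi$ is lower semicontinuous.

Suppose $\Phi(\nu)=0$. Approximating $\mathbf 1\{x>t\}$ pointwise by such functions $\phi$ shows that every root gain for the base law $\nu$ is zero. Since $\sigma$ is revealing, $f_\nu$ is constant, and so $\operatorname{Cov}_\nu(Y,g)=0$.

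Thus $\Phi$ is positive on the weakly compact set $\{\nu:|\operatorname{Cov}_\nu(Y,g)|\ge\varepsilon\}$, and is bounded below there by some $c>0$. Consequently,

$$|\operatorname{Cov}_\nu(Y,g)|\le\varepsilon+\Phi(\nu)/c\qquad\text{for every }\nu. \tag{4}$$

**Step 2: Application to cells.** Conditioning on $A$ commutes with reweighting, and $Q^a(A)\ge e^{-2\|a\|_\infty}Q(A)$. So (1) gives

$$Q(A)\,\Phi\big(Q(\cdot\mid A)\big)\le G^*(A)/4 .$$

Together with (2) and (4), this yields $V_Q(\mathcal A)\le3\varepsilon+\mathcal G(\mathcal A)/c$ for every partition into cells. Apply this at the level given by Lemma 3.1 and use monotonicity under refinement:

$$\mathbb E V_Q(\mathcal A_M)\le3\varepsilon+C\kappa/c .$$

Since $\varepsilon$ was arbitrary, $\mathbb E V_Q(\mathcal A_M)\to0$.

**Step 3: Transfer to the pooled law.** The law $\bar P$ has a density $p(x)$ with respect to $Q$ and has the same regression function. Using the $Q$-means as constants on the cells gives, for every $u>0$,

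$$V_{\bar P}(\mathcal A)\le u\,V_Q(\mathcal A)+\bar P(p>u).$$

Let $\kappa\to0$ and then $u\to\infty$. Lemma A.2 gives $\mathcal R_{\rm sh}\to0$.

**Step 4: Converse.** If $\sigma$ is not revealing, choose $Q$ with nonconstant $f_Q$ and zero root gain. Grow one tree with $m=K\to\infty$, $q=1$, $\eta=0$, $M=\lfloor\log\log K\rfloor$ and $\gamma=K^{-1/4}$. Then $\kappa\to0$.

The root is split only if $3\zeta\ge\gamma$, and this has vanishing probability by (3). Hence $\liminf\mathcal R_{\rm sh}\ge\operatorname{Var}_{\bar P}(f_Q)$, which is positive because $\bar P$ and $Q$ are equivalent. ∎

### A.3 The oracle inequality

*Proof of Theorem 4.2.* Fix a multi-index with $1\le|\beta|\le D$ and a number $0<s\le\tau/D$. We bound the covariance of $Y$ with $X^\beta$ at one client by the gains of nearby clients.

**Step 1: From monomials to exponentials.** For a client with tilt $\theta$, set

$$s_j=-s\operatorname{sign}(\theta_j),\qquad z_j=\frac{e^{s_jx_j}-1}{e^{s_j}-1}\in[0,1].$$

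As a function of $x_j$, $z_j$ agrees with $x_j$ at $0$ and $1$, and its second derivative is at most $2s$ in absolute value. Thus $|z_j-x_j|\le s$ and $|z^\beta-x^\beta|\le Ds$.

Expanding $z^\beta$ gives a linear combination of functions $e^{v\cdot x}$, where $v_j=\beta_j's_j$ and $0\le\beta'\le\beta$. Since $|e^{s_j}-1|\ge s/2$, the coefficient indexed by $\beta'$ is at most $\binom\beta{\beta'}(2/s)^{|\beta|}$ in absolute value. These bounds do not depend on $\theta$ and sum to at most $(4/s)^D$. Each $v$ satisfies $\|v\|_1\le Ds\le\tau\le1$.

**Step 2: From exponentials to gains.** Fix $\beta'$, and let $P_u=Q^{\theta+uv}$ for $u\in[0,1]$, so that $P_0=P$. Differentiating $\mathbb E_{P_u}[Y\mid A]$ in $u$ gives

$$\frac{\operatorname{Cov}_P(Y,e^{v\cdot X}\mid A)}{\mathbb E_P[e^{v\cdot X}\mid A]}=\mathbb E_{P_1}[Y\mid A]-\mathbb E_{P_0}[Y\mid A]=\int_0^1\sum_jv_j\operatorname{Cov}_{P_u}(Y,X_j\mid A)\,du .$$

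The denominator is at most $e$, and $P(A)\le eP_u(A)$. By Cauchy–Schwarz,

$$P(A)\operatorname{Cov}_P(Y,e^{v\cdot X}\mid A)^2\le e^3\|v\|_1\sum_j|v_j|\int_0^1P_u(A)\operatorname{Cov}_{P_u}(Y,X_j\mid A)^2\,du .$$

The map $\theta\mapsto\theta+uv$ changes at most $D$ coordinates. In each, it translates the two halves of $[-\tau,\tau]$ inward by at most $\tau$. So the law of $\theta+uv$ is at most $2^D$ times that of $\theta$. Since $\theta$ is independent of $Q$, the law of $P_u$ is at most $2^D\Pi$. The numbers $|v_j|$ are deterministic, so (1) gives

$$\mathbb E\big[P(A)\operatorname{Cov}_P(Y,e^{v\cdot X}\mid A)^2\big]\le\tfrac14e^3\,2^D(Ds)^2\,G^*(A),$$

with the expectation taken over $(Q,\theta)$.

**Step 3: Summing over cells.** Cauchy–Schwarz over clients and cells, combined with Step 1, gives

$$\mathbb E_\Pi\sum_{A\in\mathcal A}P(A)\,\big|\operatorname{Cov}_P(Y,X^\beta\mid A)\big|\le Ds+3Ds\Big(\frac6s\Big)^D\sqrt{\mathcal G(\mathcal A)} .$$

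Insert this in (2) at the level given by Lemma 3.1. Monotonicity and Jensen's inequality yield

$$\mathbb E V_\Pi(\mathcal A_M)\le\mathbb E_\Pi\|f_P-g_P\|_P^2+2\|g\|\Big(Ds+CDs\Big(\frac6s\Big)^D\sqrt\kappa\Big).$$

Take $s=(\tau/D)\kappa^{1/(2D)}$ and apply Lemma A.2. For binary features $z^\beta=x^\beta$, so the first term in the parentheses is absent and we take $s=\tau/D$.

**Step 4: Shared leaves.** Write a cell as $A=A'\times A''$, where $A'$ involves the features in $R$. Let $\pi$ be the reference measure and put $h(A')=\min_c\int_{A'}(f-c)^2d\pi$. The density bounds give

$$v_{\bar P}(A)\le\Lambda\,\bar P(A'')\,h(A'),\qquad v_P(A)\ge\Lambda^{-1}P(A'')\,h(A').$$

Thus $V_{\bar P}\le\Lambda^2V_\Pi$, and Lemma A.2 completes the proof. ∎

*Proof of Corollary 4.3.* Let $g_P$ be the tensor Bernstein polynomial of $f_P$ of order $N$ in the $r$ relevant features. Its uniform error is at most $Lr/(2\sqrt N)$ and its degree is at most $rN$. Expanding the Bernstein basis and using $0\le f_P\le1$ gives $\|g\|\le3^{rN}$.

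Choose $N$ so that the squared error is at most $\varepsilon/2$. Then choose $M$, $\eta$, $m_0$ and $C_0$, in that order, to make $\kappa$ small enough in Theorem 4.2. ∎

### A.4 Two records per client

Write $\langle h,h'\rangle_\rho=\sum_S\rho^{|S|}h[S]h'[S]$, and let $\Psi(A)=\langle f_A,f_A\rangle_\rho$ be the noise stability of $f_A$.

*Proof of Theorem 3.4.* Consider one client. Condition on the multiplicities $n_i$ of its records, which equal one without the bootstrap, and on the features fixed in $A$. All sums below run over its records in $A$. Put $N=\sum_in_i\le m$. The case $N=0$ contributes nothing.

After averaging over the client's means $\mu_j$, the columns of the free features are independent and identically distributed. Each column is invariant in law under a global sign change, and its distinct entries have correlation $\rho$.

Let $z_i$ be the entries of column $j$ and $\bar z$ their weighted mean. Put

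$$Z=\sum_in_i(z_i-\bar z)^2,\qquad c_i=\frac{n_i(z_i-\bar z)}{\sqrt Z},$$

with $c_i=0$ if $Z=0$. The client's gain is $(\sum_ic_iY_i)^2/m$. We have $\sum_ic_i=0$ and $\sum_ic_iz_i=\sum_i|c_i|=\sqrt Z$. The positive $c_i$ therefore sum to $\sqrt Z/2$ and the negative ones to $-\sqrt Z/2$. It follows that

$$p:=\mathbb E\sum_ic_i^2\le\tfrac12\,\mathbb EZ .$$

Write $f_A=h_0+x_jh_1$, where $h_0,h_1$ do not depend on $x_j$. For $i\ne i'$,

$$\mathbb E[Y_iY_{i'}\mid z]=\langle h_0,h_0\rangle_\rho+(z_i+z_{i'})\langle h_0,h_1\rangle_\rho+z_iz_{i'}I_j(A).$$

Also, $\mathbb E[Y_i^2\mid z]$ equals $\mathbb E_{\bar P}[Y^2\mid A]$ plus a multiple of $z_i$. Each product $c_ic_{i'}$ is even in $z$, so the odd terms vanish in expectation. Moreover,

$$\mathbb E\sum_{i\ne i'}c_ic_{i'}=-p,\qquad \mathbb E\sum_{i\ne i'}c_ic_{i'}z_iz_{i'}=\mathbb EZ-p .$$

Using $\Psi(A)=\langle h_0,h_0\rangle_\rho+\rho I_j(A)$, we obtain

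$$\mathbb E\Big(\sum_ic_iY_i\Big)^2=p\big(\mathbb E_{\bar P}[Y^2\mid A]-\Psi(A)\big)+\big(\mathbb EZ-(1-\rho)p\big)I_j(A).$$

The first term is nonnegative, and neither it nor the coefficient of $I_j(A)$ depends on $j$. That coefficient is at least

$$\frac{\mathbb EZ}2=\frac{1-\rho}{2N}\sum_{i\ne i'}n_in_{i'} .$$

Now remove the conditioning. Two distinct records both lie in $A$ with probability $((1+\rho)/4)^\ell\ge4^{-\ell}$, and $\mathbb E[n_in_{i'}]\ge(m-1)/m$. Hence

$$\lambda(A)\ge\frac{1-\rho}{2m^2}(m-1)^2\,4^{-\ell}\ge\frac{1-\rho}8\,4^{-\ell}.\qquad∎$$

*Proof of Theorem 4.4.* Let $\zeta'=\sup_{\mathcal B_M}|\hat W-\mathbb E\hat W|$, so that $\mathbb E\zeta'\le C\xi'$ by Lemma A.1. Put

$$I^*(A)=\max_jI_j(A),\qquad \Delta=\frac{48\cdot4^M\zeta'}{1-\rho},$$

and assign influence zero to a trivial or absent split. By Theorem 3.4, including the fact that $b(A)\ge0$, the chosen split has influence at least $I^*(A)-\Delta$ whenever a feature attaining $I^*(A)$ is drawn.

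(a) The potential $\sum_A\bar P(A)\Psi(A)$ lies in $[0,1]$. Splitting $A$ on $j$ replaces $f_A$ by $h_0\pm h_1$, and so raises the potential by $(1-\rho)\bar P(A)I_j(A)$. Summing over levels as in Lemma 3.1 gives a level $\ell<M$ with

$$\mathbb E\sum_{A\in\mathcal A_\ell}\bar P(A)I^*(A)\le\frac1{(1-\rho)qM}+\mathbb E\Delta\le C\kappa' .$$

Let $S'$ be the set of free features in $S$. Then $\operatorname{Cov}_{\bar P}(Y,\chi_S\mid A)$ is zero if $S'$ is empty, and equals $\pm f_A[S']$ otherwise. Its absolute value is at most $\rho^{-(|S|-1)/2}\sqrt{I^*(A)}$. Inequality (2), Cauchy–Schwarz and Lemma A.2 prove the claim.

(b) If $I^*(A)>\Delta$, the cell is split on a relevant feature that is not yet fixed. Otherwise,

$$\operatorname{Var}_{\bar P}(f\mid A)\le\rho^{1-r}\sum_jI_j(A)\le r\rho^{1-r}\Delta .$$

Every path either meets a cell of the second kind or fixes all relevant features within $r$ levels. Stopping each path at the first such cell shows that $V_{\bar P}(\mathcal A_r)\le r\rho^{1-r}\Delta$. Take expectations, apply Lemma A.2, and use $r^{3/2}4^r\le C8^r$. ∎

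### A.5 Lower bounds

*Proof of Theorem 5.1.* Part (a) is Theorem 4.4(a) with $g=f$, since $\|f\|_\rho\le\rho^{-(r-1)/2}$.

For the other parts, Parseval's identity gives

$$\|\hat f-f\|_{\bar P}^2\ge\big(\tfrac14-\hat f[R]\big)^2\ge\tfrac1{16}-\tfrac12\big|\hat f[R]\big| .$$

The coefficient of a single tree on $\chi_R$ is at most $1/2$ in absolute value, and it is zero unless the tree uses every feature in $R$. If each tree does so with probability at most $p$, the risk is at least $1/16-p/4$.

(b) Consider the subcubes that fix fewer than $M_0$ features, all in $\{1,\dots,M_0\}$, together with their children. There are at most $3^{M_0}(2d+1)$ of them, and each has pooled mass at least $2^{-M_0}$.

Fix a small absolute constant $c$ and apply Bernstein's inequality across clients. Under the stated bound on $K$, the following holds with probability at least $1-1/d$. For all these subcubes, the pooled empirical means of $\mathbf 1_A$ and $Y\mathbf 1_A$ are within $c\bar P(A)/M_0$ of their expectations.

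On this event, every split on a free feature has child proportions $1/2+O(c/M_0)$. The difference between the child means is $1/(2M_0)+O(c/M_0)$ for a free feature $j\le M_0$. It is $O(c/M_0)$ for every $j>M_0$, because $r\ge2$. For small $c$, induction on the depth shows that the exact rule uses only features $j\le M_0$. Thus $p\le1/d$.

(c) Condition on the client's covariates and the tree's randomness, which are independent of $R$. The labels are determined by $m$ parity bits. Over their $2^m$ possible values, the tree uses at most $m2^m$ features in total. This set contains $R$ with probability at most $m2^m/(d-M_0)\le2m2^m/d$. ∎

*Proof of Theorem 5.2.* We use the correlation method of Feldman et al. (2017). By Bertrand's postulate there is a prime $p$ with $d/(2r)<p\le d/r$, and then $p>r$. Identify $\{1,\dots,r\}\times\mathbb F_p$ with a set of features. The graphs of the polynomials of degree less than $s$ form $p^s$ sets of size $r$. Any two have symmetric difference of size at least $2(r-s+1)$.

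Code labels as $\pm1$. Let $\mathbb E_0$ refer to a client with the usual covariates $x,x'$ and independent uniform labels $y,y'$. The likelihood ratio for the target $R$ is

$$L_R=(1+y\chi_R(x))(1+y'\chi_R(x')),$$

and direct expansion gives

$$\mathbb E_0[(L_R-1)(L_{R'}-1)]=2\cdot\mathbf 1\{R=R'\}+\rho^{|R\triangle R'|}.$$

For distinct sets in our family, this is at most $\delta^2/2$.

Suppose that for $N$ of these sets, the expectation of a query differs from its $\mathbb E_0$-value by more than $\delta$. Sum the corresponding functions $L_R-1$ with the signs of these differences. Cauchy–Schwarz gives

$$N^2\delta^2\le3N+N^2\delta^2/2,$$

so $N\le6/\delta^2$.

Let the oracle return the $\mathbb E_0$-value whenever the tolerance permits. Fix the algorithm's randomness, and consider the run in which all of its at most $T$ answers take this value. At most $6T/\delta^2$ targets depart from this run, and its output is correct for at most one other target. Averaging over the randomness gives $p^s/2\le6T/\delta^2+1$, which is the stated bound.

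For queries on one record, the functions $L_R-1=y\chi_R(x)$ are orthonormal. The same argument then applies with $s=r$ for every $\delta>0$. ∎
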